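# Price decomposition of convexified two-stage unit-commitment in a square-root number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition methods learn about a production unit by sending it prices and reading its reply. Replies can be computed in parallel, so these methods are limited by the number of successive rounds of prices. We study this number for convexified two-stage unit-commitment with $m$ units and $S$ scenarios. We give a randomized algorithm that reaches accuracy $\varepsilon$ in $\sqrt{\min(m,S)}$ rounds, up to a factor polynomial in the dimension of one unit and in the logarithms of the other parameters. Each round makes a number of calls polynomial in the size of the problem, the magnitude of its data and $1/\varepsilon$. The known bounds for primal, dual and interior-point decomposition are $\min(m,S)$ or worse. The exponent $1/2$ is optimal in this model: for every $\delta>0$, with at most $n$ scenarios and $n$ units of polylogarithmic dimension, accuracy $n^{-4}$ requires $n^{1/2-\delta}$ rounds of polynomially many calls.

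**Keywords** two-stage stochastic programming, unit-commitment, price decomposition, parallel oracle complexity, Gaussian smoothing

**Mathematics Subject Classification (2020)** 49M27 · 90C15 · 90C25 · 90C60

## 1 Introduction

Large unit-commitment problems are solved by decomposition. A coordinator announces prices, each unit answers with its best schedule, and the coordinator corrects the prices. The units remain black boxes and can all be called at once. For a convexified deterministic problem, the number of rounds depends only logarithmically on the number of units.

Van Ackooij and Malick [1] carried this scheme over to two-stage problems, in which the schedule is revised once the load is better known. Their method works on a convexified problem, at a cost that they found comparable to the deterministic one. Its scaling is less clear: with 50, 100 and 250 scenarios, it takes 4, 8 and 16 outer iterations [1, Table 2]. How many rounds does recourse really require?

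Classical decomposition gives two answers. Cutting planes in the first-stage variables need a number of rounds proportional to the number $m$ of units. Cutting planes in the scenario prices need a number proportional to the number $S$ of scenarios. To our knowledge, nothing better than the smaller of these is known at high accuracy.

In this paper, we show that the answer is the square root of the smaller one. Theorem 2 solves the convexified problem in $\sqrt{\min(m,S)}$ rounds, up to factors polynomial in the dimension of one unit and in logarithms. It allows polynomially many calls per round, including a polynomial dependence on the inverse accuracy. The algorithm follows a path of Gaussian distributions whose covariance adapts to the problem. Its main ingredient is a smoothing whose Hessian is controlled by its own gradient, with only a logarithmic dependence on $m$ and $S$. Theorem 3 shows that no algorithm with polynomially many calls per round has a smaller exponent, even when the units are polytopes of polylogarithmic dimension.

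These are complexity results. The polynomials have high degree, and we do not address the gap between the mixed-integer problem and its convexification.

Section 2 fixes the model and reviews earlier bounds. Section 3 presents the algorithm, and section 4 analyzes it. Section 5 proves the lower bound. Two arguments of a standard kind are given in the appendices.

## 2 Two-stage unit-commitment: notation, assumptions, and state of the art

### 2.1 The convexified problem

Unit $i$ has a compact set of schedules $X_i\subset\mathbb R^{n_i}$ and a continuous cost $f_i$. Its production over $T$ periods is $A_ix_i$, and $P_ix_i$ is the part of its schedule that recourse cannot change. The forecast load is $D^0$, the scenario loads $D^1,\dots,D^S$ have probabilities $p_s>0$, and we set $p_0=1$. Let $\bar f_i$ be the convex envelope of $f_i$ on $X_i$, with domain $\operatorname{conv}X_i$. We consider

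$$
\min_y\ \sum_{s=0}^S p_s\sum_{i=1}^m\bar f_i(y_i^s)\quad\text{s.t.}\quad \sum_{i=1}^mA_iy_i^s=D^s,\quad P_iy_i^s=P_iy_i^0\quad\text{for all } i,s. \tag{1}
$$

A tolerance band around the load is modelled by one more unit, with zero cost and $P_i=0$. In the notation of [1], problem (1) minimizes $f^{**}_{X^1}+\bar v$ over $\operatorname{conv}(X^1)\cap X^2$.

An *$\varepsilon$-solution* is a family $y_i^s\in\operatorname{conv}X_i$ that violates each constraint by at most $\varepsilon$ in norm and whose cost exceeds the optimal value by at most $\varepsilon$. All norms are Euclidean (Frobenius for matrices) unless indicated.

### 2.2 Oracles and rounds, assumptions

We make the following assumptions.

- **Access.** Given $i$ and $b$, a *call* returns a minimizer of $f_i(x)+b^\top x$ over $X_i$, with its cost. This is the exact form of the first practical assumption of [1]. The algorithm has no other access to $X_i$ and $f_i$.
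- **Size.** The integer $d$ bounds $T$, each $n_i$, and the number of rows of each $P_i$. The number $R\ge2$ bounds $|x|$ and $|f_i(x)|$ on $X_i$, and the norms of $A_i$, $P_i$ and $D^s$.
- **Consistency.** Problem (1) is feasible. We need neither complete recourse nor a constraint qualification.

A *round* is a batch of calls that depend only on the answers from earlier rounds. This is the model of highly parallel optimization [3, 14].

We use one standard fact about a single unit. Let $q$ be an explicit strongly convex function with Lipschitz gradient. Applying the ellipsoid method with accuracy certificates [15] to the Fenchel dual yields an $\eta$-minimizer of $p_s\bar f_i+q$, and the optimal value within $\eta$. The number of calls is polynomial in $d$ and in the logarithms of $1/\eta$, $R$ and the constants of $q$.

### 2.3 Limitations of existing approaches

We omit here factors polynomial in $d$ and in logarithms. Benders decomposition [19] works in dimension $m$, and geographical decomposition [4] in dimension $S$. With an optimal cutting-plane method [20], they take $m$ and $S$ rounds respectively.

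Interior-point decomposition [16, 22] has one barrier for each unit in each scenario, which gives $\sqrt{mS}$ rounds. The square-root-of-rank bound of Lee and Sidford [11] concerns explicit linear programs; see [12] for a streaming version. It does not improve on $\sqrt{mS}$ here, since (1) has of the order of $mS$ free variables and $mS$ coupling equations. Dong et al. [6] nearly minimize the total number of calls for decomposable problems, but do not give a better bound on rounds.

The round counts of first-order methods [7] and of parallel smoothing methods [3, 8] are polynomial in $1/\varepsilon$. For a general convex function in dimension $n$, the bound of [3] is $n^{1/3}\varepsilon^{-2/3}$, which gives no gain over cutting planes once $\varepsilon\le1/n$.

On the negative side, [3, 14] give lower bounds for an oracle that evaluates the whole objective, and [2] gives round lower bounds for linear programs in low dimension. They do not cover (1), where each small unit can be questioned separately.

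## 3 A smoothing approach to two-stage unit-commitment

We first reduce (1) to a saddle problem whose terms each involve one unit and one scenario (section 3.1). We then smooth this problem (section 3.2) and state the algorithm (section 3.3).

### 3.1 Relaxing both couplings: a pairwise saddle problem

For $\kappa\in(0,1)$, let $\operatorname{pen}(v)=\sqrt{1+|v|^2/\kappa^2}-1$ and

$$
h_{is}(u,\lambda)=\min_y\Big\{p_s\bar f_i(y)+\tfrac\kappa2|y|^2+\operatorname{pen}(P_iy-u)+\lambda^\top(A_iy-D^s/m)\Big\}. \tag{2}
$$

This function is convex in $u$ and concave in $\lambda$. It can be evaluated as explained in section 2.2.

**Proposition 1 (Reduction)** *Let $\varepsilon\in(0,1)$, and let $\kappa$ be a small enough inverse polynomial in $mSdR/\varepsilon$. Each $h_{is}$ and its gradient are Lipschitz, with polynomial constants. An $\varepsilon$-solution of (1) is obtained by solving (2), to inverse polynomial accuracy, at any point within a small enough inverse polynomial distance of the saddle point of*

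$$
\tfrac\kappa2|u|^2-\tfrac\kappa2|\lambda|^2+\sum_{i,s}h_{is}(u_i,\lambda_s). \tag{3}
$$

*Proof* By strong convexity, the minimizer $y$ in (2) is Lipschitz in $(u,\lambda)$. Hence the gradient $(-\nabla\operatorname{pen}(P_iy-u),\,A_iy-D^s/m)$ is bounded and Lipschitz.

Function (3) is the saddle function of a penalized version of (1). In it, the constraints are replaced by $\frac1{2\kappa}|\sum_iA_iy_i^s-D^s|^2$ and $\operatorname{pen}(P_iy_i^s-u_i)$, and $\frac\kappa2(|y|^2+|u|^2)$ is added to the cost. Inserting a solution of (1) shows that the optimal value increases by at most $\kappa m(S+2)R^4$.

The added terms are nonnegative, and the original cost lies in $[-2mR,2mR]$. So the penalized minimizer violates the constraints by at most $\sqrt\kappa$ times a polynomial, and it is an $\varepsilon/2$-solution for small $\kappa$.

This minimizer consists of the minimizers in (2) at the saddle point, whose norm is polynomially bounded. Near that point they vary in a Lipschitz way. So do their costs, which differ from $h_{is}$ by explicit Lipschitz terms. The same two remarks cover approximate minimizers. □

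Divide (3) by $\kappa$ and pad all variables to dimension $d$. If $S+1<m$, change the sign and exchange the two groups of variables. We obtain

$$
\min_x\max_\lambda\ \tfrac12|x|^2-\tfrac12|\lambda|^2+\sum_{i=1}^N\sum_{j=1}^Mh_{ij}(x_i,\lambda_j),\qquad x_i,\lambda_j\in\mathbb R^d, \tag{4}
$$

with $N=\min(m,S+1)\le M$ and each $h_{ij}$ convex-concave.

We now work with (4) only. Let $W$ bound $M$, $d$, and the Lipschitz constants of the $h_{ij}$ and their gradients. We may assume that $W$ exceeds any fixed constant. We seek the saddle point $(x^*,\lambda^*)$ within $1/W$.

Every best response $\lambda_j$ lies in $\Lambda=[-W^2,W^2]^d$. So $x^*$ minimizes the 1-strongly convex function

$$
\psi(x)=\tfrac12|x|^2+\sum_j\max_{\lambda\in\Lambda}G_j(x,\lambda),\qquad G_j(x,\lambda)=\sum_ih_{ij}(x_i,\lambda)-\tfrac12|\lambda|^2 .
$$

### 3.2 The smoothed function

Set

$$
n=Nd,\qquad \tau=W^{-20},\qquad \ell=C_0\,d\ln W,\qquad K=\exp(2\ell^2),
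$$

where $C_0$ is a large constant. Since $W$ is large, $\ell\le W^3$.

Let $\lambda$ be uniform on $\Lambda$, and let $\rho$ be an independent exponential variable of mean one. For a function $Y(\lambda,\rho)$, its conditional value-at-risk [18] is

$$
\mathcal C(Y)=\min_{\zeta\in\mathbb R}\big\{\zeta+K\,\mathbb E_{\lambda,\rho}(Y-\zeta)_+\big\}. \tag{5}
$$

This functional is convex, monotone, and 1-Lipschitz for the sup norm. Let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^n$. For $\mu\in\mathbb R^n$ and $B\in\mathbb R^{n\times n}$, define

$$
Y_j(\lambda,\rho)=\mathbb E_{z'}\,G_j(\mu+Bz+\sqrt\rho\,Bz',\lambda)+\tau\rho,
\qquad
\mathcal F(\mu,B)=\tfrac12(|\mu|^2+|B|^2)+\sum_j\mathbb E_z\,\mathcal C(Y_j).
$$

We follow stationary points of $\mathcal F/t-\ln|\det B|$ as $t$ decreases. Smoothing by $z$ comes from [8]. Optimizing a Gaussian against its entropy comes from variational inference [5], and the schedule for $t$ is that of path-following methods [16].

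The additional device is the random variance $\rho$. A change of $B$ shifts the contributions of all $N$ blocks to $G_j$ at once, and these shifts can add up. The variable $\rho$ blurs the value of each $\lambda$ by enough to absorb their sum.

**Proposition 2 (Basic properties)** *The function $\mathcal F$ is convex, even in $B$, and*

$$
\psi(\mu)\le\mathcal F(\mu,0)\le\psi(\mu)+3M\tau\ell^2. \tag{6}
$$

*Fix $j$ and $z$, write $Y=Y_j$, and let $\zeta$ be optimal in (5). For each $\lambda$, the equation $Y(\lambda,\rho)=\zeta$ has a unique root $\rho^*(\lambda)$, and $\rho^*(\lambda)>\ell^2$.*

*Let $\pi$ be the probability measure with density $K\mathbf 1_{\{Y>\zeta\}}$. Let $\nu$ be the measure on the graph of $\rho^*$ whose $\lambda$-marginal is that of $\pi$ divided by $J=\partial_\rho Y(\lambda,\rho^*)\ge\tau$. If $B$ is invertible, the derivatives of $\mathcal C(Y)$ along any line in $(\mu,B)$ are*

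$$
\dot{\mathcal C}=\int\dot Y\,d\pi,\qquad \ddot{\mathcal C}=\int\ddot Y\,d\pi+\operatorname{Var}_\nu(\dot Y),\qquad\text{where } \operatorname{Var}_\nu(f)=\min_c\int|f-c|^2d\nu. \tag{7}
$$

*Proof* Convexity and evenness follow from the definitions. By convexity of $G_j$, the function $Y$ increases in $\rho$ at rate at least $\tau$. So $Y$ has no atom, and $\mathbb P(Y>\zeta)=1/K$.

Suppose that $Y(\lambda,\ell^2)\ge\zeta$ for some $\lambda$. Since $Y$ is $2W^3$-Lipschitz in $\lambda$, we have $Y(\lambda',\rho)>\zeta$ whenever $\rho>\ell^2+1$ and $|\lambda'-\lambda|\le\tau/(2W^3)$. This event has probability at least $\exp(-\ell^2-1)W^{-O(d)}>1/K$, a contradiction. Hence $\rho^*>\ell^2$.

For $B=0$ this gives $\mathcal C(Y)\ge\zeta\ge\max_\lambda G_j(\mu,\lambda)$. The upper bound in (6) follows from $\mathcal C(\rho)=\ln K+1$.

For invertible $B$, the function $Y$ is smooth in $(\mu,B,\rho)$. By the implicit function theorem, $\rho^*$ is smooth in $(\mu,B,\zeta)$, uniformly in $\lambda$. The expression minimized in (5) is therefore twice continuously differentiable near the optimum. Its second derivative along a line in $(\mu,B,\zeta)$ is $\int\ddot Yd\pi+\int(\dot Y-\dot\zeta)^2d\nu$. Partial minimization in $\zeta$ gives (7). □

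The mass of $\nu$ is at most $1/\tau$, and the derivatives (7) grow polynomially in $|z|$. We can thus differentiate twice under $\mathbb E_z$.

### 3.3 Description of the algorithm

Around a point $(\mu,B)$ with $B$ invertible, we use local coordinates $(v,E)$ and write

$$
f(v,E)=\tfrac1t\,\mathcal F\big(\mu+Bv,\,B(I+E)\big),\qquad \phi(v,E)=f(v,E)-\ln\det(I+E).
$$

Let $\Gamma_t(\mu,B)=\nabla\phi(0,0)$, the gradient being taken over all vectors $v$ and all matrices $E$. The parameter $L=\ell^{O(1)}$ is given by Proposition 4.

**Step 0 (Initialization)** Set $t=t_0=W^{C_1}$ for a large constant $C_1$. Set $\mu=0$, $B=\sqrt{t_0}\,I$ and $\alpha=1/(2L^2\sqrt n)$.

**Step 1 (Centering)** Starting from the origin, make $O(L^2\ln L)$ projected gradient steps of size $1/L$ on $\phi$, over the set $\{E=E^\top,\ |(v,E)|\le1/L\}$. Compute each gradient within $L^{-4}/8$ by finite differences. Replace $(\mu,B)$ by $(\mu+Bv,B(I+E))$.

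**Step 2 (Stopping test)** If $t>\tau$, replace $t$ by $t/(1+\alpha)$ and return to Step 1.

**Final step (Best responses)** Maximize each $G_j(\mu,\cdot)$ by the ellipsoid method [10]. Return $\mu$ and these maximizers.

The values of $\mathcal F$ needed for one gradient are computed in parallel. Appendix A shows that this takes $\ell^{O(1)}$ rounds.

## 4 Analysis of the method

We first bound the curvature of $\mathcal F$ by its gradient in $B$ (section 4.1). Convergence then follows from a continuity argument (section 4.2).

### 4.1 The gradient controls the curvature

Fix $(\mu,B)$ with $B$ invertible, and fix $j$. Put $g(w,\lambda)=G_j(\mu+Bw,\lambda)$. Let $a(w,\lambda,\rho)$ and $Q(w,\lambda,\rho)$ be the gradient and Hessian in $w$ of $\mathbb E_{z'}g(w+\sqrt\rho z',\lambda)$. When $w$ is omitted, it equals $z$.

Let $V_i$ be the row space of the $i$-th block of $d$ rows of $B$. Call a matrix *separable* if it is a sum of positive semidefinite matrices, each with range in some $V_i$. Both $\nabla^2g$, which exists almost everywhere, and $Q$ are separable.

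In the direction $(v,E)$, with $\xi=v+E(z+\sqrt\rho z')$, we have

$$
\dot Y=a^\top(v+Ez)+\rho\operatorname{tr}(QE),\qquad \ddot Y=\mathbb E_{z'}\big[\xi^\top\nabla^2g(z+\sqrt\rho z',\lambda)\,\xi\big],\qquad J=\tfrac12\operatorname{tr}Q+\tau. \tag{8}
$$

Define the symmetric matrix $\operatorname{Cov}(a)$ by $v^\top\operatorname{Cov}(a)v=\operatorname{Var}_\nu(a^\top v)$, and set

$$
\mathcal K_j=\mathbb E_z\Big[\int Q\,d\pi+\operatorname{Cov}(a)\Big],\qquad \mathcal H_j=\mathcal K_j+\mathbb E_z\int\rho\,Q\,d\pi,\qquad \mathcal H=B^\top B+\sum_j\mathcal H_j .
$$

By (7), the bracket is the Hessian of $z\mapsto\mathcal C(Y_j)$, whose gradient is $\int a\,d\pi$. Gaussian integration by parts then gives

$$
t\,\nabla^2_vf(0,0)=B^\top B+\sum_j\mathcal K_j,\qquad t\,\nabla_Ef(0,0)=\mathcal H. \tag{9}
$$

**Proposition 3 (Curvature)** *Let $\tau/2\le t\le t_0$, and suppose that $\frac12I\preceq\mathcal H/t\preceq2I$. For some $L_0=O(\ell^4)$, we have at the origin*

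$$
\nabla^2f\preceq L_0I\qquad\text{and}\qquad\nabla^2_vf\succeq I/L_0.
$$

*Proof* We have $B^\top B\preceq2t_0I$. Therefore $a$, $\nabla^2g$, $Q$ and the mass of $\nu$ are bounded by powers of $W$ that do not depend on $C_0$.

Call a quantity *negligible*, written $\mathrm{ng}$, if it is at most $W^{-C}$, where $C$ can be made arbitrarily large through $C_0$. For a matrix, this refers to its norm. Events of negligible probability contribute negligibly to the integrals below, whose integrands grow polynomially. In particular, since $K\exp(-3\ell^2)$ is negligible, we can restrict $\pi$ and $\nu$ to $\ell^2\le\rho\le3\ell^2$.

It follows that $\mathcal K_j\preceq\mathcal H_j\preceq(1+3\ell^2)\mathcal K_j+\mathrm{ng}$. By (9), this gives both bounds on $\nabla^2_vf$.

Since $f$ is convex, it remains to bound the second derivative in a direction $(0,E)$ with $|E|=1$. The quadratic part of $\mathcal F$ contributes $\operatorname{tr}(E^\top B^\top BE)$. As $\operatorname{tr}(E^\top\mathcal HE)\le2t$, it suffices to prove for each $j$ that

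$$
\mathbb E_z\Big[\int\ddot Y\,d\pi+\operatorname{Var}_\nu(\dot Y)\Big]\le O(\ell^4)\operatorname{tr}(E^\top\mathcal H_jE)+\mathrm{ng}. \tag{10}
$$

*Typical values of $z$.* The subspaces $V_i$ and $E^\top V_i$ have dimension at most $d$. Outside an event of negligible probability, the projection of $z$ on each of them has squared norm at most $\ell$. Then every separable matrix $U$ satisfies

$$
z^\top Uz\le\ell\operatorname{tr}U,\qquad (Ez)^\top U\,Ez\le\ell\operatorname{tr}(E^\top UE). \tag{11}
$$

Next, the map $a_0(\lambda,\rho)=a(0,\lambda,\rho)$ does not depend on $z$. It is $W^{O(1)}$-Lipschitz on $\Lambda\times[\ell^2,3\ell^2]$. Take a net of this set with mesh $W^{-\sqrt{C_0}}$, which has $W^{O(d\sqrt{C_0})}$ points. Apply the Gaussian tail bound, with failure probability $2\exp(-\ell/2)$, to each pair of net points. Outside an event of negligible probability, any two values $a_0,a_0'$ of the map then satisfy

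$$
\big((a_0-a_0')^\top Ez\big)^2\le4\ell\,|E^\top(a_0-a_0')|^2+\mathrm{ng}. \tag{12}
$$

We assume (11) and (12) from now on.

*Comparison of Hessians.* For $s\in[0,1]$ and $\ell^2\le\rho\le\rho'\le\rho+1$, we claim that

$$
Q(sz,\lambda,\rho)\preceq5\,Q(z,\lambda,\rho')+\mathrm{ng}. \tag{13}
$$

The $i$-th summands of the two sides average the same positive semidefinite function against two Gaussian densities on $V_i$. Their centers are at most $\sqrt\ell$ apart. Within distance $\sqrt{\rho\ell}$ of the first center, the ratio of the densities is at most

$$
(1+1/\rho)^{d/2}\exp\big(\ell/\sqrt\rho+\ell/(2\rho)\big)\le5.
$$

The remaining region has negligible probability under the first density. This proves (13).

*The first term of (10).* Apply (11) to $z$ and to $z'$ in (8). This gives

$$
\ddot Y\le2\ell(1+\rho)\operatorname{tr}(E^\top QE)+\mathrm{ng},
$$

whose integral is at most $2\ell\operatorname{tr}(E^\top\mathcal H_jE)+\mathrm{ng}$.

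*The second term of (10).* Here all quantities are taken at $\rho=\rho^*(\lambda)$. Write $a=a_0+Q'z$, where $Q'=\int_0^1Q(sz,\lambda,\rho)\,ds$ is separable. Put $\beta=\operatorname{tr}(E^\top QE)$. By (13), and since $J\ge\tau$,

$$
\operatorname{tr}Q'=O(J),\qquad \operatorname{tr}(E^\top Q'E)\le5\beta+\mathrm{ng}.
$$

The Cauchy–Schwarz inequality and (11) now yield

$$
(z^\top Q'Ez)^2\le O(\ell^2)J(\beta+\mathrm{ng}),\qquad |E^\top Q'z|^2\le O(\ell)J(\beta+\mathrm{ng}),\qquad \operatorname{tr}(QE)^2\le2J\beta. \tag{14}
$$

The variance $\operatorname{Var}_\nu(f)$ is a multiple of $\iint|f-f'|^2d\nu\,d\nu$. So (12) implies

$$
\operatorname{Var}_\nu(a_0^\top Ez)\le4\ell\operatorname{Var}_\nu(E^\top a_0)+\mathrm{ng}\le8\ell\operatorname{Var}_\nu(E^\top a)+8\ell\int|E^\top Q'z|^2d\nu+\mathrm{ng}.
$$

Since $\dot Y=a_0^\top Ez+z^\top Q'Ez+\rho\operatorname{tr}(QE)$, combining this with (14) gives

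$$
\operatorname{Var}_\nu(\dot Y)\le24\ell\operatorname{tr}\big(E^\top\operatorname{Cov}(a)E\big)+O(\ell^4)\int\beta J\,d\nu+\mathrm{ng}.
$$

Finally, $J\nu$ and $\pi$ have the same $\lambda$-marginal. Under $\pi$, given $\lambda$, the variable $\rho$ lies in $[\rho^*,\rho^*+1]$ with probability more than $1/2$. Hence (13) gives

$$
\int\beta J\,d\nu\le10\int\operatorname{tr}(E^\top QE)\,d\pi+\mathrm{ng}.
$$

Taking the expectation in $z$ proves (10). □

The last step is where the random variance is used. The three errors in (14) each carry a factor $J$, and $\nu$ carries a factor $1/J$.

### 4.2 Convergence analysis

**Proposition 4 (Centering)** *Let $L=200L_0^2$ and $\tau/2\le t\le t_0$. Suppose that $|\Gamma_t(\mu,B)|\le L^{-2}$. Then the set used in Step 1 contains a point at which $\Gamma_t=0$. Step 1 ends within local distance $L^{-3}/4$ of it, at a point where $|\Gamma_t|\le L^{-2}/4$.*

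*Proof* Consider the ball $|(v,E)|\le1/(100L_0)$, with $E$ not necessarily symmetric. Let $\mathcal H'$ be the matrix $\mathcal H$ at the point with local coordinates $(v,E)$. A change of coordinates in (9) gives

$$
\mathcal H'/t=(I+E)^\top\nabla_Ef(v,E).
$$

Wherever $\frac12I\preceq\mathcal H'/t\preceq2I$ in this ball, Proposition 3 gives

$$
\nabla^2f\preceq4L_0I,\qquad\nabla_v^2f\succeq I/(4L_0). \tag{15}
$$

Move from the origin along a ray. As long as the condition on $\mathcal H'$ holds, $\nabla f$ changes by at most $1/25$, so $\mathcal H'/t$ stays within $1/4$ of $I$ in operator norm. By continuity, the condition and (15) hold on the whole ball.

Now restrict to symmetric $E$. Let $c$ be the second derivative of $\phi$ in a direction $(\dot v,\dot E)$. The term $-\ln\det$ gives $|\dot E|^2\le4c$. Convexity of $f$ and (15) give

$$
|\dot v|^2/(4L_0)\le2c+8L_0|\dot E|^2.
$$

So $\phi$ is $1/L$-strongly convex, and its gradient is $L$-Lipschitz. It therefore has a stationary point within distance $L\cdot L^{-2}$ of the origin.

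At this point, let $Z=\mathcal H'/t-I$, a symmetric matrix. The derivative in the direction $(0,Z)$ is $\operatorname{tr}(Z(I+E)^{-1}Z)$, and it vanishes. Hence $Z=0$ and $\Gamma_t=0$.

A projected gradient step contracts distances by $1-L^{-2}$ and adds an error of at most $L^{-5}/8$. This gives the announced distance. Finally, $\Gamma_t$ is the gradient of $\phi$ multiplied by $(I+E)^\top$, so its norm is at most $L$ times the distance to the stationary point. □

**Theorem 1 (Pairwise saddle problems)** *With probability at least $1-1/W$, the algorithm returns a point within $1/W$ of the saddle point of (4). It uses $\sqrt N\,(d\ln W)^{O(1)}$ rounds of $W^{O(1)}$ evaluations of the functions $h_{ij}$, each to precision $\exp(-(d\ln W)^{O(1)})$.*

*Proof* At Step 0, the quadratic part of $\mathcal F$ cancels the gradient of $-\ln\det$. By (7), the rest of $\mathcal F$ has a gradient of norm $W^{O(1)}$ in $(\mu,B)$. So $|\Gamma_{t_0}|\le W^{O(1)}/\sqrt{t_0}\le L^{-2}$ for $C_1$ large. This choice of $C_1$ does not depend on $C_0$.

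Step 2 changes $\Gamma$ into $(1+\alpha)\Gamma+(0,\alpha I)$. Its norm is at most $(1+\alpha)L^{-2}/4+\alpha\sqrt n\le L^{-2}$. By induction, Proposition 4 applies at every iteration. There are $O(L^2\sqrt n\ln W)$ iterations.

Throughout, $|\mu|$ and $|B|$ are at most $W^{O(1)}$. By (15), finite differences need the values of $\mathcal F$ only to precision $W^{-O(1)}$. Appendix A then gives the number of rounds, and a union bound gives the probability.

Let $(\hat\mu,\hat B)$ be the point with $\Gamma_t=0$ in the last iteration. There, $\nabla_\mu\mathcal F=0$ and $\langle\nabla_B\mathcal F,\hat B\rangle=tn$. Using evenness, convexity and (6),

$$
\psi(\hat\mu)\le\mathcal F(\hat\mu,0)\le\mathcal F(\hat\mu,\hat B)\le\mathcal F(x^*,0)+tn\le\psi(x^*)+3M\tau\ell^2+tn.
$$

As $t\le\tau$, strong convexity gives $|\hat\mu-x^*|\le W^{-6}$. Also $|\mu-\hat\mu|\le\sqrt{2t}$, because $B^\top B\preceq2tI$. The best responses are $W^2$-Lipschitz in $\mu$, which concludes the proof. □

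Proposition 1 and the single-unit fact of section 2.2 now give the main result.

**Theorem 2 (Upper bound)** *Under the assumptions of section 2.2, let $\varepsilon\in(0,1)$ and $\Xi=mSdR/\varepsilon$. A randomized algorithm finds an $\varepsilon$-solution of (1), with probability at least $1-1/\Xi$, in*

$$
\sqrt{\min(m,S)}\;(d\ln\Xi)^{O(1)}
$$

*rounds of $\Xi^{O(1)}$ calls.*

For a given fleet, the number of rounds thus grows only polylogarithmically with the number of scenarios. The same holds with units and scenarios exchanged.

## 5 Optimality of the square root

We encode pointer chasing [17] in the frozen part of the schedules. The difficulty is that a convex set also contains mixtures of pointers, and errors in these mixtures grow at every step. We build linear systems that limit this growth (section 5.1), and then turn them into instances of (1) (section 5.2). The notation of this section is independent of sections 3 and 4.

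### 5.1 Circuits of small polytopes

Fix $\delta\in(0,1/2)$ and $c\ge1$, and let $n$ be large. Let $b=\lceil(\ln n)^{5/\delta}\rceil$, and let $h$ be the least integer with $k:=b^h\ge n^{1/2-\delta}$. Set

$$
w=\lceil(c+3)\log_2n\rceil,\quad l=(h+1)w,\quad g=8l,\quad \gamma=\frac1{2b},\quad\eta=\frac1{32b^2}.
$$

A *word* is an element of $\Omega=\{0,1\}^w$. Given *tables* $\theta_1,\dots,\theta_k:\Omega\to\Omega$ and a fixed word $\omega_0$, put $\omega_t=\theta_t(\omega_{t-1})$.

Choose primes $p\in[bg,2bg]$ and $q\in[l/\eta,2l/\eta]$. Choose disjoint sets $I_1,\dots,I_b\subset\mathbb F_p$ of size $g$. We read a bit string $\sigma$ of length at most $l$ as a polynomial with coefficients 0 and 1. Two distinct strings of equal length agree at fewer than $l$ points of either field.

The *code* $\chi(\sigma)\in\{0,1\}^r$ has $r=1+p^2+q^2$ coordinates:

- a *mass* $z_0=1$;
- coordinates $z[x,a]=\mathbf 1_{\{\sigma(x)=a\}}$ for $x,a\in\mathbb F_p$;
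- coordinates $z\langle x,a\rangle=\mathbf 1_{\{\sigma(x)=a\}}$ for $x,a\in\mathbb F_q$.

The *defect* of $z\in\mathbb R^r$ with respect to $\sigma$ is the linear form

$$
\Delta_\sigma(z)=z_0-\frac1q\sum_{x\in\mathbb F_q}z\langle x,\sigma(x)\rangle.
$$

It vanishes at $\chi(\sigma)$, and lies in $[1-\eta,1]$ at the code of any other string of the same length. Also $|\Delta_\sigma(z)|\le\|z\|_1$.

Let $\psi$ map a set $\Sigma$ of strings of one length to strings of one length. Its *block* is the convex hull of $0$ and the points $(\chi(\sigma),\chi(\psi\sigma))$, $\sigma\in\Sigma$. A point $(z,z')$ of the block has an input $z$ and an output $z'$ of equal mass. Write it as a convex combination, and let $V$ be the weight on strings other than $\sigma\in\Sigma$. Then

$$
\Delta_{\psi\sigma}(z')\le V\le\Delta_\sigma(z)/(1-\eta). \tag{16}
$$

A *circuit* is a collection of blocks linked by linear equations. Given a point in each block, the *residual* is the sum of the absolute violations of these equations.

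Take $b^j$ consecutive tables and a set $\Sigma$ of strings of $h-j+1$ words. Let $\psi$ apply these tables, in order, to the last word. For $j=0$, the circuit is the block of $\psi$. For $j\ge1$, split the tables into $b$ consecutive groups. The circuit of height $j$ then has the following parts.

- An entry block on $\Sigma$ appends a copy of the last word. Its input $z$ is the input of the circuit.
- Stage $i\in\{1,\dots,b\}$ has one circuit of height $j-1$ for each $(x,a)\in I_i\times\mathbb F_p$. This circuit uses the $i$-th group of tables, on the strings $(\sigma,\omega)$ with $\sigma\in\Sigma$, $\sigma(x)=a$ and $\omega\in\Omega$. An equation sets its input mass to $z[x,a]/g$.
- An exit block on $\Sigma\times\Omega$ maps $(\sigma,\omega)$ to $\sigma$ with its last word replaced by $\omega$. Its output is the output of the circuit.
- Equations state that the inputs of each stage sum to the total output of the previous stage. The entry block counts as stage $0$, and the exit block as stage $b+1$.

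**Proposition 5 (Errors do not accumulate)** *Consider a circuit of height $j$, and let $\sigma\in\Sigma$.*

*(i) For every $s\in[0,1]$, some choice of points has zero residual, input $s\chi(\sigma)$ and output $s\chi(\psi\sigma)$.*

*(ii) Every choice with input $z$, output $z'$ and residual $\varrho$ satisfies*

$$
|z_0'-z_0|\le\varrho,\qquad \Delta_{\psi\sigma}(z')\le(1+\gamma)\Delta_\sigma(z)+9^j\varrho.
$$

*Proof* We argue by induction on $j$; the case $j=0$ follows from (16). Call a subcircuit $(x,a)$ *active* if $a=\sigma(x)$. For (i), send mass $s/g$ through each active subcircuit and nothing through the others. The bound on masses, which does not involve $\sigma$, follows by adding over the stages.

For the defect, follow the strings that $\sigma$ produces along the stages, and measure all defects with respect to them. We use the following quantities:

- $u_i$ is the defect of the total output of stage $i$;
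- $A_i$ is the total input defect of its active subcircuits;
- $M_i$ is the total input mass of its other subcircuits;
- $\varrho_i$ is the residual of its subcircuits and of the equations on their inputs.

Inactive subcircuits do not accept the correct string, and a defect never exceeds the mass. Therefore

$$
A_i+(1-\eta)M_i\le u_{i-1}+\varrho_i,\qquad u_i\le(1+\gamma)A_i+M_i+9^{j-1}\varrho_i.
$$

Eliminating $A_i$ gives

$$
u_i\le(1+\gamma)u_{i-1}-(\gamma-2\eta)M_i+(9^{j-1}+2)\varrho_i. \tag{17}
$$

Let $V$ be the weight on strings other than $\sigma$ in the entry block. Let $v_i$ be the average, over $x\in I_i$, of the weight of those among them that agree with $\sigma$ at $x$. The mass equations give $M_i\ge V-v_i-\varrho_i$. Each such string agrees with $\sigma$ at fewer than $l$ points, so $\sum_iv_i\le Vl/g=V/8$. Substituting in (17),

$$
u_i-V\le(1+\gamma)(u_{i-1}-V)+2\eta V+\gamma v_i+(9^{j-1}+3)\varrho_i.
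$$

We have $u_0\le V$ by (16), as well as $(1+\gamma)^b<2$ and $4b\eta=\gamma/4$. Hence

$$
u_b\le(1+\gamma/2)V+8\cdot9^{j-1}\sum_{i\le b}\varrho_i.
$$

Apply (16) to the entry and exit blocks. The claim follows from $(1+\gamma/2)/(1-\eta)^2\le1+\gamma$ and $8/(1-\eta)\le9$. □

### 5.2 The lower bound

**Theorem 3 (Lower bound)** *Fix $\delta\in(0,1/2)$ and $c\ge1$. For large $n$, there is a distribution on feasible instances of (1), and a rule for breaking ties in the calls, with the following properties.*

*The instances have $m,S\le n$, $T=3$, $d=(\ln n)^{O(1/\delta)}$ and $R=O(n)$. The costs are zero, and the sets $X_i$ are polytopes.*

*Any randomized algorithm that makes fewer than $n^{1/2-\delta}$ rounds of at most $n^c$ calls finds an $n^{-4}$-solution with probability $o(1)$.*

*Proof* Draw the tables uniformly and independently. Take the circuit of height $h$ on $\Omega$, and add equations that set its input to $\chi(\omega_0)$. Let $m$ be the number of blocks and $S$ the number of equations.

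Each level has at most $2b^2g^2$ subcircuits, and $3g^2\le b^\delta$ for large $n$. By induction on the height,

$$
m\le(3b^2g^2)^h\le k^{2+\delta}\le b^3n^{1-\delta},\qquad S\le(r+1)m\le n.
$$

Write equation $s$ as $\sum_ia_{si}^\top\zeta_i=e_s$, where $\zeta_i$ is the point of block $i$. Each $a_{si}$ has at most one nonzero entry, which lies in $[-1,1]$. Put $a_{0i}=0$ and $e_0=0$. Define

$$
X_i=\operatorname{conv}\big\{(\zeta,\ s/S,\ s^2/S^2,\ a_{si}^\top\zeta):\ \zeta\text{ a vertex of block } i,\ \ 0\le s\le S\big\},\qquad D^s=(ms/S,\ ms^2/S^2,\ e_s).
$$

The matrix $P_i$ selects $\zeta$, the matrix $A_i$ selects the last three coordinates, and the scenarios are equally likely. The instance is feasible by Proposition 5(i).

Consider an $\varepsilon$-solution. In scenario $s$, write each $y_i^s$ as a convex combination of the points above. The first two load equations show that the weighted sum of $(s'-s)^2/S^2$, over all units and indices $s'$, is at most $3\varepsilon$. So the total weight on indices $s'\ne s$ is at most $3S^2\varepsilon$.

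By the third load equation and the constraints $P_iy_i^s\approx P_iy_i^0$, the points $P_iy_i^0$ violate equation $s$ by at most $(1+6S^2+m)\varepsilon$. For $\varepsilon=n^{-4}$, their residual is at most $8/n$.

Since $9^h=n^{o(1)}$, Proposition 5(ii) shows that the output $z'$ has mass $1-o(1)$ and $\Delta_{\omega_k}(z')=o(1)$. For two distinct words, the defects of $z'$ sum to at least $(1-\eta)z_0'$. Thus the solution determines $\omega_k$.

Each $X_i$ depends on at most one table, and the other data depend on none. Let each call return the lexicographically first optimal vertex, which takes $O(r+\ln n)$ bits. An algorithm with fewer than $k$ rounds then receives at most $n^{c+1}$ bits. By Appendix B, it finds $\omega_k$ with probability at most

$$
1/|\Omega|+k\sqrt{n^{c+1}/|\Omega|}=o(1).\qquad\square
$$

Consequently, no algorithm with $\Xi^{O(1)}$ calls per round can replace the exponent $1/2$ in Theorem 2 by a smaller constant. The proof uses only that each answer is short and concerns one unit. It therefore also covers proximal or stochastic single-unit subproblems whose answers have polynomial bit length.

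## 6 Conclusion

With polynomially many price calls per round, convexified two-stage unit-commitment can be solved in about $\sqrt{\min(m,S)}$ rounds, and the exponent cannot be lowered. At high accuracy, recourse thus makes the worst case polynomially more sequential than the deterministic problem. The loss is only the square root of the one in classical decomposition.

Our algorithm is not practical as it stands. We do not know whether the same number of rounds can be reached with about one call per unit and scenario in each round. The hard instances are also artificial, and it remains open whether physical models of thermal and hydro units need as many rounds.

## A Evaluating the smoothed function

We use the notation of section 3. Let $|\mu|,|B|\le W^{O(1)}$ and $\eta=W^{-O(1)}$. We compute $\mathcal F(\mu,B)$ within $\eta$, with probability at least $1-\eta$, in $\ell^{O(1)}$ rounds of $W^{O(1)}$ evaluations.

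*Discretization.* The map $z\mapsto\mathcal C(Y_j)$ is $W^{O(1)}$-Lipschitz, so $W^{O(1)}$ samples of $z$ suffice. We treat all samples and all $j$ in parallel.

Truncating $\rho$ at $3\ell^2$ changes $\mathcal C(Y_j)$ by at most $\exp(-\ell^2)W^{O(1)}$. We then round $\rho$ to a grid of polynomial size, and replace $\mathbb E_{z'}$ by an average over $W^{O(1)}$ samples. By Gaussian concentration and a net of $\Lambda$, the resulting function $\hat Y$ is uniformly close to the truncated $Y_j$ with high probability. It is still concave in $\lambda$.

The optimal $\zeta$ in (5) is within $W^{O(1)}$ of $\hat Y(0,0)$, and the expression minimized has slope at most one in $\zeta$. So we can try all values of $\zeta$ on a grid of polynomial size. It remains to compute, for each $(\rho,\zeta)$ in parallel, the volume of the convex set

$$
\{(\lambda,s):\ \lambda\in\Lambda,\ \ \zeta\le s\le\hat Y(\lambda,\rho)\}.
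$$

A relative error $W^{-O(1)}$ is enough, and sets of height below $W^{-O(1)}/K$ can be ignored.

*Volumes.* We first maximize $\hat Y(\cdot,\rho)$ by the ellipsoid method [10]. If the set is not ignored, this yields a ball of radius $\exp(-\ell^{O(1)})$ inside it.

We use the following known result [9, 10, 13]. Suppose that a convex body in $\mathbb R^{d+1}$ has a weak membership oracle, and that the ratio of a known outer radius to a known inner radius is $\varkappa$. Then it can be sampled uniformly, within $\eta'$ in total variation, with a number of queries polynomial in $d$, $\ln\varkappa$ and $\ln(1/\eta')$.

Intersecting the set with concentric balls writes its volume as a product of $\ell^{O(1)}$ ratios, each bounded below by a constant. We estimate these ratios from $W^{O(1)}$ independent samples, drawn in parallel. This takes $\ell^{O(1)}$ rounds.

## B Pointer chasing

We use the notation of section 5. Suppose that, in each round, the holder of each table publishes a message that depends on that table and on earlier rounds. Suppose that at most $\beta$ bits are published in total. We show that after $k-1$ rounds, $\omega_k$ can be guessed with probability at most $1/|\Omega|+k\sqrt{\beta/|\Omega|}$. The argument is the usual one [17, 21]. We may fix the random choices of the algorithm.

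Let $\mathcal A_t$ consist of the first $t$ rounds and the tables $\theta_1,\dots,\theta_t$. Let $\epsilon_t$ be the expected total variation distance between the law of $\omega_{t+1}$ given $\mathcal A_t$ and the uniform law. Then $\epsilon_0=0$.

Given $\mathcal A_{t-1}$, the tables $\theta_t,\dots,\theta_k$ are independent, since each message constrains only one table. The law of $\theta_{t+1}$ given $\mathcal A_t$ is determined by $\mathcal A_{t-1}$ and by the message of its holder in round $t$. Given $\mathcal A_{t-1}$, it is therefore independent of $\omega_t$.

Under this law, let $e(\omega)\in[0,1]$ be the distance of $\theta_{t+1}(\omega)$ from uniform. Then

$$
\epsilon_t=\mathbb E\,e(\omega_t)\le\epsilon_{t-1}+\mathbb E\,\frac1{|\Omega|}\sum_\omega e(\omega).
$$

The mutual information between $\theta_{t+1}$ and $\mathcal A_t$ is at most $\beta$ bits, and the entries of $\theta_{t+1}$ are initially independent. Pinsker's and Jensen's inequalities bound the last term by $\sqrt{\beta/|\Omega|}$. Summing over $t\le k-1$ proves the claim.
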